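# A SHORT PROOF OF THE ORACLE PROPERTY FOR THE SEAMLESS-$L_0$ PENALTY

Claude

*Autonomous unpublished manuscript*

**Abstract:** Least squares with the seamless-$L_0$ (SELO) penalty has a local minimizer with the oracle property, even when the number of predictors diverges. Dicker, Huang, and Lin (2013) proved this with separate arguments for the rate of convergence, for sparsity, and for the bias. We replace all three by one inequality. Take a small disc around the oracle least squares estimator, inside the true model. Its points have the required statistical properties by construction, and projecting a nearby point onto the disc does not increase the objective. The best point of the disc is therefore a local minimizer. This gives the theorem under its original hypotheses. Comparison with the oracle estimator also yields a short proof of consistency for BIC tuning.

*Key words and phrases:* BIC, local minimizer, oracle property, penalized least squares, projection.

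## 1 Introduction

A penalized least squares estimator has the oracle property if it finds the true model with probability tending to one and has the same limiting distribution as least squares fitted to that model (Fan and Li (2001)). The main theorem of Dicker, Huang, and Lin (2013) establishes this property for a local minimizer of the SELO objective. The method has since been extended to generalized linear models (Li, Wang, and Lin (2012)), quantile regression (Ciuperca (2015)), and a larger family of penalties (Shi et al. (2018)).

The original proof follows Fan and Peng (2004) and reaches the central limit theorem after three steps. A comparison on a sphere around the true parameter produces a consistent local minimizer. A second comparison shows that this minimizer is sparse. Its stationarity equations are then solved in order to bound the bias. Ciuperca (2015) also treats rate, sparsity, and normality in turn. Another approach constructs a solution within the true model and certifies it through first- and second-order optimality conditions (Lv and Fan (2009); Fan and Lv (2011); Loh and Wainwright (2017)). That requires both an analysis of the restricted solution and a theorem that the conditions are sufficient.

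Much shorter arguments are available for SCAD and MC+. These penalties are constant far from the origin, so the oracle estimator is itself a local solution (Kim, Choi, and Oh (2008); Zhang (2010); Fan, Xue, and Zou (2014)). This fails for SELO, whose derivative is positive on all of $(0,\infty)$: a nonzero oracle estimator is never stationary.

In this paper we recover a short argument by enlarging the oracle estimator to a disc, and defining our estimator as the minimizer over that disc. The disc lies in the true model and its radius is negligible compared with the standard errors, so rate, sparsity, and bias need no arguments of their own. Only local minimality remains, and it follows from one application of the tangent inequality for the squared error loss. We use no optimality conditions for the penalized problem and no concavity of the penalty.

The ingredients have precedents. Comparing a point with its nearest point in a set is the device behind the exact penalty principle (Clarke (1983, Proposition 2.4.3)). Our projection deletes the inactive coordinates, as in the sparsity lemma of Fan and Li (2001), and then contracts radially, as in the convexity arguments of Hjort and Pollard (1993). What we add is the choice of a set for which this one comparison does all the work.

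## 2 The oracle property of the seamless-$L_0$ estimator

### 2.1 The linear model and the oracle estimator

Let $y=X\beta^*+\epsilon$, where $X$ is a nonrandom $n\times d$ matrix with rows $x_i$ and columns $X_j$, and the errors $\epsilon_i$ are iid with mean $0$ and variance $\sigma^2>0$. All of these, including the error distribution, may depend on $n$. Put

$$A=\{j;\ \beta_j^*\ne0\},\qquad d_0=|A|,\qquad \rho=\min_{j\in A}|\beta_j^*|,\qquad \Sigma=n^{-1}X^TX,\qquad \alpha=\sqrt{d\sigma^2/n},$$

with $\rho=\infty$ if $A$ is empty. Index sets used as subscripts select sub-vectors and sub-matrices, and $\|\cdot\|$ is the Euclidean norm or the corresponding operator norm. The oracle estimator $b$ is given by

$$b_A=(X_A^TX_A)^{-1}X_A^Ty,\qquad b_{A^c}=0.$$

### 2.2 Two bounds on the penalty

For $\lambda,\tau>0$, the SELO objective is $Q(\beta)=\ell(\beta)+\sum_{j=1}^dp(\beta_j)$, where

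$$\ell(\beta)=\frac1{2n}\|y-X\beta\|^2,\qquad p(t)=\frac{\lambda}{\log 2}\log\left(\frac{|t|}{|t|+\tau}+1\right).$$

The function $p$ is even, $p(0)=0$, and $p'(t)=\lambda\tau/\{(t+\tau)(2t+\tau)\log2\}$ for $t>0$. By the mean value theorem, it is steep near the origin and nearly flat away from it:

$$p(t)\ge\frac{\lambda}{5\tau}|t|\quad\text{if }|t|\le\tau,\qquad\qquad |p(s)-p(t)|\le\frac{3\lambda\tau}{\rho^2}|s-t|\quad\text{if }|s|,|t|\ge\frac\rho2.\tag{1}$$

### 2.3 The main theorem

The conditions are those of Dicker, Huang, and Lin (2013), with their labels. Limits are taken as $n\to\infty$.

(A) $\alpha\to0$.

(B) $\rho/\alpha\to\infty$.

(C) The eigenvalues of $\Sigma$ lie in $[r_0,R_0]$, for constants $0<r_0\le R_0<\infty$.

(D) $\lambda=O(1)$, $\lambda/\alpha\to\infty$, and $\tau=O(\alpha^3/d)$.

(E) $n^{-1}\max_i\|x_i\|^2\to0$.

(F) $E|\epsilon_i/\sigma|^{2+\delta}<M$, for constants $\delta>0$ and $M<\infty$.

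Conditions (E) and (F) enter only through the central limit theorem for $b$. The following is Theorem 1 of their paper; the new proof is in the Appendix.

**Theorem 1.** *Under (A)–(F), there is a sequence of local minimizers $\hat\beta$ of $Q$ with $\|\hat\beta-\beta^*\|=O_P(\alpha)$ and the following properties.*

*(i) [Model selection consistency] $P(\{j;\ \hat\beta_j\neq0\}=A)\to1$.*

*(ii) [Asymptotic normality and efficiency] For any $q\times d_0$ matrices $B_n$ with $B_nB_n^T\to G$,*

$$\sqrt n\,B_n(n^{-1}X_A^TX_A/\sigma^2)^{1/2}(\hat\beta_A-\beta_A^*)\to N(0,G)\quad\text{in distribution.}$$

*Remark 1.* The proof uses (A) and (D) only to obtain

$$\frac{\lambda}{\tau\alpha}\to\infty\qquad\text{and}\qquad\frac{\lambda\tau\sqrt{nd_0}}{\sigma\rho^2}\to0,$$

so these two limits may be assumed in their place. For fixed $d$, $\beta^*$, and $\sigma$, they admit $\lambda=\log(n)/n$ and $\tau=1/n$, a choice that (D) excludes.

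*Remark 2.* With probability tending to one, the estimator we construct minimizes $Q$ over the whole of the nonrandom open set

$$U=\{\beta\in\mathbb R^d;\ |\beta_j|>\rho/2\text{ for }j\in A,\ \ |\beta_j|<\tau\text{ for }j\notin A\}.\tag{2}$$

## 3 Tuning parameter selection

Comparison with $b$ also shortens the proof of the companion result of Dicker, Huang, and Lin (2013, Theorem 2). Nothing in this section is needed for Theorem 1. For a vector $\beta$ with support $S$, their criterion is

$$\mathrm{BIC}(\beta)=\log\left(\frac{\|y-X\beta\|^2}{n-|S|}\right)+\frac{k_n}{n}|S|.$$

Following Wang, Li, and Leng (2009), they analyze underfitted and overfitted models separately. We treat all wrong models together by bounding the loss one coordinate at a time. This device was used for SCAD by Kim, Choi, and Oh (2008); see Kim, Kwon, and Choi (2012) for related results on information criteria. The additional conditions are as follows.

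(A2) $dk_n/n\to0$ and $\sigma^2=O(1)$.

(B2) $\rho\sqrt{n/(dk_n)}\to\infty$.

(F2) $Ee^{t\epsilon_i}\le e^{\sigma_0^2t^2/2}$ for all real $t$, where $\sigma_0=O(\sigma)$.

Let $R_1$ be a constant with $\max_jn^{-1}\|X_j\|^2\le R_1$, and put $\theta=\sigma^2r_0/(2\sigma_0^2R_1)$.

**Theorem 2.** *Assume (A2), (B2), (C), (D), and one of the following:*

*(a) (F) holds and $\liminf k_n/n^{2/(2+\delta)}>0$;*

*(b) (F2) holds and $k_n/\log n\to\infty$;*

*(c) (F2) holds, $k_n=\log n$, and $d=o(n^{\theta-\zeta})$ for a constant $\zeta>0$.*

*Let $\hat\beta$ be any sequence of local minimizers of $Q$ satisfying $\|\hat\beta-\beta^*\|=O_P(\alpha)$ and Theorem 1 (i). Then*

$$P\big[\inf\{\mathrm{BIC}(\beta);\ \beta\in\mathbb R^d,\ \mathrm{supp}(\beta)\neq A\}>\mathrm{BIC}(\hat\beta)\big]\to1.$$

*Remark 1.* The infimum covers every vector with the wrong support, and hence every such vector on a SELO solution path.

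*Remark 2.* The requirement $\sigma_0=O(\sigma)$ is not written in the original (F2). It is automatic in case (c), and whenever the error distribution does not change with $n$. In case (b) the original proof uses it tacitly, through the factor $\sigma^2/\sigma_0^2$ in its final tail bound.

## 4 Discussion

*Other penalties.* Apart from (1), the proof of Theorem 1 uses only that $p$ is continuous and nonnegative with $p(0)=0$. It therefore applies to any such penalty with comparable bounds near zero and away from zero. If the penalty is constant beyond $\rho/2$, the disc shrinks to the point $b$ and we recover the familiar argument for SCAD and MC+.

*Local and global minimizers.* Theorem 1 asserts that a good local minimizer exists. Neither the original proof nor ours shows that it is the global minimizer, or that coordinate descent finds it. For the $L_0$ penalty itself, least squares on any support gives a local minimizer (Nikolova (2013)). Lemma 1 below may be read as a perturbed form of that fact.

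## Appendix

Theorem 1 rests on one deterministic lemma. Set

$$K=\frac{\lambda}{5\tau},\qquad L=\frac{3\lambda\tau\sqrt{d_0}}{\rho^2},\qquad \eta=\frac{L}{r_0},\qquad D=\{\gamma\in\mathbb R^d;\ \gamma_{A^c}=0,\ \|\gamma-b\|\le\eta\},$$

and let $U$ be as in (2). The radius $\eta$ is chosen so that, on the rim of the disc $D$, the loss rises outward at least as fast as the penalty can fall.

**Lemma 1.** *Assume (C). If $D\subseteq U$ and $\|\nabla\ell\|\le K$ on $D$, then every minimizer of $Q$ over $D$ minimizes $Q$ over $U$.*

*Proof.* Given $\beta\in U$, set its coordinates outside $A$ to zero. If the result is not in $D$, move it straight toward $b$ until it reaches $D$. Call the final point $\gamma$. Then $\beta=\gamma+u+v$, where $u$ is supported on $A$, $v$ is supported on $A^c$, and either $u=0$ or $\gamma-b=\eta u/\|u\|$. By the normal equations, $\nabla\ell(b)$ vanishes on $A$, so

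$$u^T\nabla\ell(\gamma)=u^T\Sigma(\gamma-b)\ge r_0\eta\|u\|=L\|u\|.$$

Now use the convexity of $\ell$ and the bounds (1), noting that $\|u\|_1\le\sqrt{d_0}\|u\|$ and $\|v\|_1\ge\|v\|$:

$$Q(\beta)-Q(\gamma)\ \ge\ \big\{u^T\nabla\ell(\gamma)-L\|u\|\big\}+\big\{v^T\nabla\ell(\gamma)+K\|v\|\big\}\ \ge\ 0.\qquad\square$$

*Proof of Theorem 1.* Conditions (A), (B), and (D) give $\tau\to0$ and

$$\frac K\alpha\to\infty,\qquad\frac{\sqrt n\,\eta}{\sigma}=\frac{\sqrt d\,\eta}{\alpha}=O\left(\frac{\lambda\tau d}{\alpha\rho^2}\right)=O\left(\frac{\alpha^2}{\rho^2}\right)\to0.\tag{3}$$

Let $\xi=n^{-1}X^T\epsilon$ and $W=\|\xi\|/r_0+\eta$. Since $E\|\xi\|^2=\sigma^2\mathrm{tr}(\Sigma)/n\le R_0\alpha^2$, we have $W=O_P(\alpha)$. The identities $b_A-\beta_A^*=\Sigma_{A,A}^{-1}\xi_A$ and $\nabla\ell(\gamma)=\Sigma(\gamma-\beta^*)-\xi$ show that

$$\|\gamma-\beta^*\|\le W\quad\text{and}\quad\|\nabla\ell(\gamma)\|\le2R_0W\qquad\text{for all }\gamma\in D.$$

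Thus the hypotheses of Lemma 1 hold on the event $\mathcal E=\{W<\rho/2,\ 2R_0W\le K\}$, and $P(\mathcal E)\to1$ by (B) and (3).

On $\mathcal E$, let $\hat\beta$ minimize $Q$ over the compact set $D$. Since $U$ is open, Lemma 1 makes $\hat\beta$ a local minimizer in $\mathbb R^d$. Since $\hat\beta\in D\subseteq U$, its support is $A$ and $\|\hat\beta-\beta^*\|\le W$. Off $\mathcal E$, let $\hat\beta$ be a global minimizer of the continuous, coercive function $Q$. This proves the rate and (i).

For (ii), replace $\hat\beta$ by $b$. On $\mathcal E$ this changes the statistic by at most $\|B_n\|\sqrt{nR_0}\,\eta/\sigma$, which tends to zero by (3). The statistic becomes $Z=B_n(X_A^TX_A)^{-1/2}X_A^T\epsilon/\sigma$. For fixed $a\in\mathbb R^q$, write $a^TZ=\sum_ic_i\epsilon_i/\sigma$, where $c_i=a^TB_n(X_A^TX_A)^{-1/2}x_{i,A}$. By (C) and (E),

$$\sum_ic_i^2=\|B_n^Ta\|^2\to a^TGa,\qquad\max_ic_i^2\le\frac{\|B_n^Ta\|^2\max_i\|x_i\|^2}{nr_0}\to0.$$

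Hence, by (F), $\sum_iE|c_i\epsilon_i/\sigma|^{2+\delta}\le M\max_i|c_i|^\delta\sum_ic_i^2\to0$. Lyapunov's central limit theorem gives $a^TZ\to N(0,a^TGa)$ in distribution; if $a^TGa=0$, Chebyshev's inequality gives the same conclusion. The Cramér–Wold device completes the proof. $\square$

*Remark.* The minimizers above can be chosen measurably. A function that is measurable in the data and continuous in a parameter ranging over a fixed compact Euclidean set has a measurable minimizer (Jennrich (1969, Lemma 2)). This applies after a translation or rescaling, because $D-b$ is a fixed compact set and all global minimizers lie in the ball of radius $2\|y\|/\sqrt{nr_0}$ about the origin.

*Proof of Theorem 2.* In each case $k_n\to\infty$, and (A), (B), and (F) hold. Let $H$ be the orthogonal projection onto the column space of $X_A$, and put

$$\kappa=k_n/n,\qquad s^2=n^{-1}\|y-Xb\|^2,\qquad z=n^{-1}X^T(y-Xb)=n^{-1}X^T(I-H)\epsilon.$$

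Here $z_A=0$, $ns^2=\|\epsilon\|^2-\|H\epsilon\|^2$, and $E\|H\epsilon\|^2=d_0\sigma^2=o(n\sigma^2)$. The variables $\epsilon_i^2/\sigma^2$ are uniformly integrable by (F), so the weak law of large numbers gives $s^2/\sigma^2\to1$ in probability. Also, $|b_j|>\rho/2$ for $j\in A$ on $\mathcal E$. By (B2) and Lemma 2 below, there is a constant $c\in(0,1/4]$ such that, with probability tending to one,

$$\min_{j\in A}r_0b_j^2\ge2\kappa s^2>0,\qquad\max_jz_j^2/r_0\le(1-c)\kappa s^2.\tag{4}$$

Assume (4). Let $\beta$ have support $S\ne A$, and write $h=\beta-b$, $m=|A\setminus S|$, and $f=|S\setminus A|$. Then

$$n^{-1}\|y-X\beta\|^2\ge s^2+\sum_j(r_0h_j^2-2z_jh_j)\ge s^2+\sum_{j\in A\setminus S}r_0b_j^2-\sum_{j\in S\setminus A}\frac{z_j^2}{r_0}\ge s^2(1+t),$$

where $t=\kappa\{2m-(1-c)f\}$ and $|t|\le2\kappa(m+f)\le2\kappa d\to0$. We have $\log(1+t)\ge t-t^2$ for $|t|\le1/2$, and $|\log(n-|S|)-\log(n-d_0)|\le(m+f)/(n-d)$. So, for large $n$ and uniformly in $\beta$,

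$$\begin{aligned}\mathrm{BIC}(\beta)-\mathrm{BIC}(b)&\ge t-t^2+\kappa(f-m)-\frac{m+f}{n-d}\\&\ge\kappa(m+f)\left\{c-4\kappa d-\frac1{\kappa(n-d)}\right\}\ge\frac{c\kappa}2.\end{aligned}\tag{5}$$

With probability tending to one, $\hat\beta$ has support $A$ and lies in $U$. Stationarity in the coordinates of $A$ and (1) then give $\|\Sigma_{A,A}(\hat\beta_A-b_A)\|\le L$, so $\hat\beta\in D$. In that case $n^{-1}\|y-X\hat\beta\|^2\le s^2+R_0\eta^2$, and (3) yields

$$\mathrm{BIC}(\hat\beta)-\mathrm{BIC}(b)\le R_0\eta^2/s^2=o_P(1/n)=o_P(\kappa).$$

Together with (5), this proves the theorem. $\square$

**Lemma 2.** *Under the conditions of Theorem 2, there is a constant $c\in(0,1/4]$ for which*

$$P\{\max_jnz_j^2>(1-2c)r_0\sigma^2k_n\}\to0.$$

*Proof.* As in Dicker, Huang, and Lin (2013), we take a union bound over $j$. Each $\sqrt n\,z_j$ has the form $w^T\epsilon$, with $w$ nonrandom and $\|w\|^2\le R_1$.

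In case (a), take $c=1/4$. The Marcinkiewicz–Zygmund inequality followed by Jensen's inequality gives

$$E|w^T\epsilon|^{2+\delta}\le C_\delta E\Big(\sum_iw_i^2\epsilon_i^2\Big)^{1+\delta/2}\le C_\delta M(R_1\sigma^2)^{1+\delta/2},$$

where $C_\delta$ depends only on $\delta$. By Markov's inequality, the probability in the lemma is $O(d/k_n^{1+\delta/2})=O(d/n)\to0$.

Under (F2), the Chernoff bound $P(|w^T\epsilon|>t)\le2\exp\{-t^2/(2\sigma_0^2R_1)\}$ shows that the probability is at most $2d\exp\{-(1-2c)\theta k_n\}$. In case (b) this tends to zero with $c=1/4$, since $d\le n$ and $\theta$ is bounded away from zero. In case (c), take $c=\min(\zeta,1/4)$. Because $\sigma\le\sigma_0$ and $r_0\le R_1$, we have $\theta\le1/2$, and the bound is at most $2dn^{-(\theta-\zeta)}\to0$. $\square$
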